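# A direct proof of entropy tensorization for the hard-core model under a least-eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of approximate tensorization of entropy (ATE) for the hard-core model on an $n$-vertex graph with maximum degree $\Delta\ge3$ and least adjacency eigenvalue $-a<-1$, at fugacity $\lambda\le(1-\delta)/(a-1)$. The ATE constant is $O(\delta^{-2}x)$, where $x=\Delta/(a-1)$; the earlier bound in [1] was $\exp(O_\delta(x))$. The proof gives extra weight to a single-site entropy whenever occupying the site increases the test function, and then takes one directional derivative. It uses no spectral independence, entropic independence or localization. For fixed $\Delta\ge 3$ and $\lambda\le(1-\delta)/(2\sqrt{\Delta-1}-1)$, it follows that Glauber dynamics on a random $\Delta$-regular graph mixes in $O(\delta^{-2}\sqrt\Delta\,n\log n)$ steps with high probability. These bounds answer the question of polynomial degree dependence raised in [1].

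## 1 Introduction

Let $G=(V,E)$ be a finite graph and let $\mathcal I(G)$ be its family of independent sets. The hard-core model with fugacity $\lambda>0$ is the probability measure
$$
\mu_{G,\lambda}(S)=\frac{\lambda^{|S|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{T\in\mathcal I(G)}\lambda^{|T|},\qquad S\in\mathcal I(G).
$$
If only the maximum degree $\Delta$ is specified, sampling changes character at the uniqueness threshold $\lambda_c(\Delta)\sim e/\Delta$. Glauber dynamics mixes rapidly below it [2, 3], and sampling is hard above it [4].

A bound on the least eigenvalue of the adjacency matrix $A_G$ allows larger fugacities. Put $a=-\lambda_{\min}(A_G)$. Chen, Chen, Chen, Yin and Zhang [5] proved a Poincaré inequality when $\lambda(a-1)\le1-\delta$. On random regular graphs this reaches $\lambda$ of order $\Delta^{-1/2}$. Göbel et al. [6] found a short Bochner-type proof of that inequality, building on [7, 8].

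The paper [1] obtained ATE under the same condition. Its proof derives complete spectral independence from a trickle-down theorem, converts it to entropic independence, proves ATE separately at low fugacity, and joins these results by negative-fields localization [9]. Other recent criteria for ATE [10, 11] proceed through influence bounds and random pinnings.

Here we derive ATE directly from the eigenvalue condition. The quantities $C_{\rm AT}$ and $\alpha_{\rm Ent}$ below are the ATE constant and the one-step entropy-contraction coefficient (see Section 2.1). The mixing time $T_{\rm mix}$ is the number of Glauber steps needed to come within total variation distance $1/4$ of equilibrium from every start.

**Theorem 1.1 (Hard-core ATE with a linear constant).** *Let $\delta\in(0,1)$ and let $G$ have $n$ vertices, maximum degree $\Delta\ge3$ and $a=-\lambda_{\min}(A_G)>1$. Put $x=\Delta/(a-1)$. If $\lambda(a-1)\le1-\delta$, then*
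$$
C_{\rm AT}(\mu_{G,\lambda})\le\frac8\delta+\frac{128\,\Delta\lambda}{\delta^2}\le\frac{136\,x}{\delta^2}.\tag{1}
$$
*Moreover, with an absolute implied constant,*
$$
\alpha_{\rm Ent}(P^{\rm GD})\ge\frac{\delta^2}{136\,xn},\qquad T_{\rm mix}=O(\delta^{-2}x\,n\log n).\tag{2}
$$

This contains [1, Theorem 1.1], whose three bounds have $\exp(O_\delta(x))$ in place of $O(\delta^{-2}x)$ and whose mixing bound has an additional $\log\log(1/\lambda)$ term.

**Corollary 1.2 (Random regular graphs).** *Fix $\Delta\ge3$ and $\delta\in(0,1)$, and suppose that*
$$
\lambda\le\frac{1-\delta}{2\sqrt{\Delta-1}-1}.
$$
*With probability tending to one as $n\to\infty$ with $n\Delta$ even, a uniformly random $\Delta$-regular graph on $n$ vertices satisfies*
$$
C_{\rm AT}(\mu_{G,\lambda})\le136\,\delta^{-2}\sqrt\Delta,\qquad T_{\rm mix}=O(\delta^{-2}\sqrt\Delta\,n\log n).
$$

The proof belongs to the Bakry–Émery tradition [12]. Entropy versions of that method for jump processes were developed in [13, 14], including for hard-core models at low density. The closest computation is [1, Appendix A]. For $\lambda\le1/\Delta$, it differentiates the sum of the single-site entropies along the heat-bath semigroup and discards nonadjacent pairs of sites by convexity. We use the same division into pairs. The least eigenvalue enters as in the variance argument of [6], and the study of entropy inequalities through extremizers goes back to Rothaus [15].

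The new ingredient is an asymmetric weight on the single-site entropies, with a matching nonlinear direction of differentiation. For a test function $f$, the eigenvalue bound controls the sites $v$ at which $f(S\cup\{v\})/f(S)$ is at most slightly above one. The relative loss at any other site is only $O(\Delta\lambda)$, and the weight pays for it. Section 2 reduces ATE to an inequality with one real variable per vertex, and Section 3 proves that inequality.

## 2 Approximate tensorization via a weighted entropy

### 2.1 Notation and the weighted entropy

Write $\mu=\mu_{G,\lambda}$, $p=\lambda/(1+\lambda)$ and $q=1-p$. Sums over $S$ range over $\mathcal I(G)$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$, and set
$$
U(S)=\{v\notin S:\ S+v\in\mathcal I(G)\}.
$$
Thus $\mu(S+v)=\lambda\mu(S)$ for $v\in U(S)$.

For $f\ge0$, let $\operatorname{Ent}_\mu(f)=\mu[f\log f]-\mu[f]\log\mu[f]$, with $0\log0=0$. Let $P_vf$ and $\operatorname{Ent}_v(f)$ be the mean and entropy of $f$ conditional on all sites other than $v$. The Glauber kernel is $P^{\rm GD}=\frac1n\sum_vP_v$.

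**Definition 2.1.** The constant $C_{\rm AT}(\mu)$ is the smallest $C$, and $\alpha_{\rm Ent}(P^{\rm GD})$ is the largest $\alpha$, for which all $f\ge0$ satisfy
$$
\operatorname{Ent}_\mu(f)\le C\sum_v\mu[\operatorname{Ent}_v(f)],\qquad
\operatorname{Ent}_\mu(P^{\rm GD}f)\le(1-\alpha)\operatorname{Ent}_\mu(f).
$$

For the hard-core model,
$$
\sum_v\mu[\operatorname{Ent}_v(f)]=\sum_S\mu(S)\sum_{v\in U(S)}\Psi\big(f(S),f(S+v)\big),
$$
where
$$
\Psi(y,z)=y\log\frac{y}{qy+pz}+\lambda z\log\frac{z}{qy+pz}\ \ge0
$$
is $1+\lambda$ times the entropy of $(y,z)$ under the law $(q,p)$.

Fix $K\ge1$, to be chosen in Section 3. Let $w(r)=1$ for $0<r\le1$ and $w(r)=K$ for $r>1$. For $y,z>0$ and $f>0$, define
$$
\Phi(y,z)=w(z/y)\,\Psi(y,z),\qquad
\mathcal D(f)=\sum_S\mu(S)\sum_{v\in U(S)}\Phi\big(f(S),f(S+v)\big).
$$
Then
$$
\mathcal D(f)\le K\sum_v\mu[\operatorname{Ent}_v(f)].\tag{3}
$$
We also use three functions of $r>0$:
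$$
\ell(r)=w(r)\log r,\qquad b(r)=w(r)\log(q+pr),\qquad j(r)=\max\{1,r/2\}\,b(r).\tag{4}
$$
Each is continuous and increasing, and has the sign of $r-1$. The first two describe the gradient of $\Phi$, and the third will specify the direction of differentiation. The factor $\max\{1,r/2\}$ is there to ensure part (ii) of the next lemma.

**Lemma 2.2 (Convexity and secants).**

(i) *The function $\Phi$ is $C^1$ on $(0,\infty)^2$, with*
$$
\nabla\Phi(y,z)=\big(-b(r),\ \lambda(\ell(r)-b(r))\big),\qquad r=z/y.\tag{5}
$$
*For all $\xi,\xi'\in(0,\infty)^2$ and $\sigma,\tau\ge0$,*
$$
\big\langle\sigma\xi'-\tau\xi,\ \nabla\Phi(\xi')-\nabla\Phi(\xi)\big\rangle\ge0.\tag{6}
$$

(ii) *For any $r,r'>0$ there are $\sigma,\tau\ge0$ with $j(r)=\sigma r-\tau$ and $j(r')=\sigma r'-\tau$.*

*Proof.* (i) Differentiation gives
$$
\nabla\Psi(y,z)=\Big(-\log(q+pr),\ \lambda\log\frac r{q+pr}\Big).
$$
Both $\Psi$ and $\nabla\Psi$ vanish on the line $y=z$, where the weight changes. Hence $\Phi$ is $C^1$ and (5) holds.

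The function $r\mapsto\Phi(1,r)$ has the increasing derivative $\lambda w(r)\log\frac r{q+pr}$, so it is convex. Its perspective $\Phi(y,z)=y\,\Phi(1,z/y)$ is therefore convex and homogeneous of degree one. By Euler's identity and convexity,
$$
\langle\xi,\nabla\Phi(\xi')\rangle=\Phi(\xi')+\langle\xi-\xi',\nabla\Phi(\xi')\rangle\le\Phi(\xi)=\langle\xi,\nabla\Phi(\xi)\rangle.
$$
So the coefficient of $\tau$ in (6) is nonnegative. Exchanging $\xi$ and $\xi'$ gives the same for $\sigma$.

(ii) We first check that $j(r)/r$ is nondecreasing. On $[2,\infty)$ it equals $b(r)/2$. On $(0,1)$ and on $(1,2)$, its derivative has the sign of
$$
\frac{pr}{q+pr}-\log(q+pr).
$$
This is positive for $r<1$, and it is at least $p-p(r-1)\ge0$ for $1<r<2$.

For $r<r'$, take
$$
\sigma=\frac{j(r')-j(r)}{r'-r},\qquad \tau=\frac{rj(r')-r'j(r)}{r'-r}.
$$
These are nonnegative because $j(r)$ and $j(r)/r$ are nondecreasing. For $r=r'$, take $\sigma r$ and $\tau$ to be the positive and negative parts of $j(r)$. ∎

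### 2.2 The reduction theorem

**Theorem 2.3 (A pointwise criterion for ATE).** *Let $\kappa>0$. Suppose that for every $U\subseteq V$ and every $(r_v)\in(0,\infty)^U$,*
$$
\sum_{v\in U}j(r_v)\Big(\ell(r_v)+\sum_{u\in U:\,u\sim v}b(r_u)\Big)\ \ge\ \kappa\sum_{v\in U}j(r_v)\log r_v.\tag{7}
$$
*Then $C_{\rm AT}(\mu)\le K/\kappa$.*

*Proof.* For each $f>0$ we find a direction in which $\mathcal D$ decreases at least $\kappa$ times as fast as the entropy.

**Step 1: the direction.** For $v\in U(S)$, put
$$
r_v(S)=\frac{f(S+v)}{f(S)},\qquad J_v(S)=f(S)\,j(r_v(S)).
$$
Define a function $g$ and a linear functional $B$ by
$$
g(S)=\sum_{v\in U(S)}J_v(S)-\frac1\lambda\sum_{v\in S}J_v(S-v),
$$
$$
B(h)=\sum_S\mu(S)\sum_{v\in U(S)}J_v(S)\big(h(S+v)-h(S)\big).
$$
Since $\mu(S+v)=\lambda\mu(S)$, we have $\mu[gh]=-B(h)$ for every $h$. In particular $\mu[g]=0$.

For $u\in V$, let $W_u$ vanish on the independent sets that contain a neighbor of $u$. The remaining sets form pairs $S,S+u$ with $u\in U(S)$. On each pair, define $W_u$ by
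$$
\big(W_u(S),\ \lambda W_u(S+u)\big)=\nabla\Phi\big(f(S),f(S+u)\big).\tag{8}
$$
Then $W=\sum_uW_u$ is the gradient of $\mathcal D$ at $f$ in $L^2(\mu)$. Hence
$$
\frac d{dt}\Big|_{t=0}\operatorname{Ent}_\mu(f+tg)=-B(\log f),\qquad
\frac d{dt}\Big|_{t=0}\mathcal D(f+tg)=-B(W).\tag{9}
$$

**Step 2: comparing the derivatives.** Write $B(W)=\sum_{u,v}Q_{uv}$, where
$$
Q_{uv}=\sum_{S:\,v\in U(S)}\mu(S)J_v(S)\big(W_u(S+v)-W_u(S)\big).
$$

If $u=v$, the difference in parentheses is $\ell(r_v(S))$, by (5) and (8).

If $u\sim v$, then $u\notin S$ and $W_u(S+v)=0$. The difference is $b(r_u(S))$ when $u\in U(S)$, and zero otherwise.

If $u$ and $v$ are distinct and nonadjacent, we claim that $Q_{uv}\ge0$. Sets containing a neighbor of $u$ contribute zero. The other sets in the sum form pairs $S,S+u$ with $u,v\in U(S)$. For such a pair, let
$$
\xi=\big(f(S),f(S+u)\big),\qquad \xi'=\big(f(S+v),f(S+u+v)\big).
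$$
By (8) and $\mu(S+u)=\lambda\mu(S)$, the pair contributes
$$
\mu(S)\,\Big\langle\big(J_v(S),J_v(S+u)\big),\ \nabla\Phi(\xi')-\nabla\Phi(\xi)\Big\rangle.
$$
Lemma 2.2(ii), applied to $r_v(S)$ and $r_v(S+u)$, gives $(J_v(S),J_v(S+u))=\sigma\xi'-\tau\xi$ with $\sigma,\tau\ge0$. The claim follows from (6).

Combining the three cases and applying (7) to each $U(S)$, we obtain
$$
B(W)\ge\sum_S\mu(S)f(S)\sum_{v\in U(S)}j(r_v(S))\Big(\ell(r_v(S))+\sum_{u\in U(S):\,u\sim v}b(r_u(S))\Big)\ge\kappa B(\log f).\tag{10}
$$

**Step 3: a maximizer is constant.** Fix $C>1/\kappa$ and $\eta\in(0,1)$. Let $f$ maximize $F=\operatorname{Ent}_\mu-C\mathcal D$ on the compact set $\{f:\ f\ge\eta,\ \mu[f]=1\}$, and form $g$ from this $f$.

If $f(S)=\eta$, then $S$ minimizes $f$. Thus $J_v(S)\ge0$ for $v\in U(S)$ and $J_v(S-v)\le0$ for $v\in S$, so $g(S)\ge0$. It follows that $f+tg$ stays in the compact set for small $t\ge0$. Maximality, (9) and (10) give
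$$
0\ \ge\ CB(W)-B(\log f)\ \ge\ (C\kappa-1)B(\log f).
$$
Each summand $\mu(S)f(S)j(r_v(S))\log r_v(S)$ of $B(\log f)$ is nonnegative, and vanishes only if $r_v(S)=1$. So all the ratios equal one. Every independent set is reached from $\varnothing$ by adding vertices, and hence $f\equiv1$. The maximum of $F$ is therefore $F(1)=0$.

Letting $\eta\downarrow0$ and $C\downarrow1/\kappa$, and using homogeneity, we get $\operatorname{Ent}_\mu(f)\le\mathcal D(f)/\kappa$ for all $f>0$. Now apply (3), and pass to $f\ge0$ by continuity. ∎

## 3 The hard-core model under the eigenvalue condition

It remains to choose $K$ and verify (7). Set
$$
\gamma=1-pa=\frac{1-\lambda(a-1)}{1+\lambda}\le1.
$$

**Lemma 3.1 (The pointwise inequality).** *Suppose that $\gamma>0$, and take $K=1+4\Delta\lambda/\gamma$. Then (7) holds with $\kappa=\gamma/2$. Consequently,*
$$
C_{\rm AT}(\mu)\le\frac2\gamma+\frac{8\Delta\lambda}{\gamma^2}.\tag{11}
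$$

*Proof.* Write $\ell_v,b_v,j_v$ for the values of the functions (4) at $r_v$. The left side of (7) is
$$
\sum_{v\in U}j_v\ell_v+\sum_{\{u,v\}\in E(G[U])}(j_vb_u+j_ub_v).
$$
Put $R=e^{\gamma/2}<2$. Call $v\in U$ *small* if $r_v\le R$, and *large* otherwise.

*Small vertices.* For $r\le R$ we have $|\log(q+pr)|\le pR\,|\log r|$. Indeed, for $r\le1$ concavity gives $p\log r\le\log(q+pr)\le0$, while for $r\ge1$ we have $0\le\log(q+pr)\le p(r-1)\le pr\log r$. A small vertex therefore satisfies $j_v=b_v$ and $b_v^2\le pR\,j_v\ell_v$.

Apply $A_G\succeq-aI$ to the vector equal to $b_v$ on the small vertices and zero elsewhere. The edges with two small endpoints contribute at least
$$
-a\sum_{v\text{ small}}b_v^2\ \ge\ -(1-\gamma)R\sum_{v\text{ small}}j_v\ell_v.
$$
Here $(1-\gamma)R\le(1-\gamma/2)^2e^{\gamma/2}\le1-\gamma/2$. So these edges and the small vertices together contribute at least
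$$
\frac\gamma2\sum_{v\text{ small}}j_v\ell_v\ \ge\ \frac\gamma2\sum_{v\text{ small}}j_v\log r_v.
$$

*Large vertices.* Every $u\in U$ satisfies $j_u\ge b_u\ge\log q\ge-\lambda$. If $v$ is large, then $j_v\ge b_v>0$, so each edge at $v$ contributes
$$
j_vb_u+j_ub_v\ge-2\lambda j_v.
$$
Charge each remaining edge to one of its large endpoints. A large vertex $v$ has $\log r_v>\gamma/2$ and is charged at most $\Delta$ times. Together with its charged edges, it contributes at least
$$
j_v\,(K\log r_v-2\Delta\lambda)\ \ge\ \Big(K-\frac{4\Delta\lambda}\gamma\Big)j_v\log r_v=j_v\log r_v.
$$

Adding the contributions proves (7). Theorem 2.3 then gives (11). ∎

*Proof of Theorem 1.1.* As observed in [1], $a>1$ forces $a\ge\sqrt2$. To see this, note that $G$ is not a disjoint union of cliques, so it has an induced three-vertex path, whose least eigenvalue is $-\sqrt2$. Hence $\lambda<1/(\sqrt2-1)<3$ and $\gamma\ge\delta/4$. Also $\Delta\lambda\le x$, and $x>1$ because $a\le\Delta$. Now (1) follows from (11).

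The passage to (2) is standard. We show that if $\lambda<3$, $n\ge2$ and $C\ge\max\{1,C_{\rm AT}(\mu)\}$, then
$$
\alpha_{\rm Ent}(P^{\rm GD})\ge\frac1{Cn},\qquad T_{\rm mix}=O(Cn\log n).\tag{12}
$$
Convexity of entropy and the chain rule give
$$
\operatorname{Ent}_\mu(P^{\rm GD}f)\le\frac1n\sum_v\operatorname{Ent}_\mu(P_vf)
=\operatorname{Ent}_\mu(f)-\frac1n\sum_v\mu[\operatorname{Ent}_v(f)]
\le\Big(1-\frac1{Cn}\Big)\operatorname{Ent}_\mu(f).
$$
By reversibility, $P^{\rm GD}$ also evolves densities with respect to $\mu$. Since $Z_G(\lambda)\le(1+\lambda)^n$ and $\lambda<3$, a start at $S$ has relative entropy $\log(1/\mu(S))\le n\log(4+1/\lambda)$. Pinsker's inequality $2d_{\rm TV}^2\le D_{\rm KL}$ yields
$$
T_{\rm mix}\le\Big\lceil Cn\log\big(8n\log(4+1/\lambda)\big)\Big\rceil.
$$
This already gives the mixing bound of [1]. It is $O(Cn\log n)$ when $\lambda\ge1/(2\Delta)$, because $\Delta<n$.

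For $\lambda<1/(2\Delta)$, the usual path coupling [16] removes the dependence on $\lambda$. Update two copies, started at $S$ and $S+v$, with the same site and the same coin. An update at $v$ makes them agree. An update at a neighbor of $v$ creates one new disagreement with probability at most $p$, and other updates create none. The expected Hamming distance is thus at most $1-(1-\Delta p)/n\le1-1/(2n)$. Any two independent sets are joined through their intersection by a Hamming geodesic in $\mathcal I(G)$, so this contraction factor applies to all pairs. Hence $T_{\rm mix}\le\lceil2n\log(4n)\rceil$. This proves (12), and with it (2). ∎

*Proof of Corollary 1.2.* By Friedman's theorem [17], for fixed $\Delta\ge3$ and $\varepsilon>0$, a uniformly random $\Delta$-regular graph satisfies $a\le2\sqrt{\Delta-1}+\varepsilon$ with probability tending to one. Take $\varepsilon=\delta/2$.

For $\Delta\ge3$ we have $2\sqrt{\Delta-1}-1\ge\sqrt\Delta$, so $\lambda<1$ and $\Delta\lambda\le\sqrt\Delta$. On Friedman's event, $\lambda(a-1)\le1-\delta/2$, and therefore $\gamma\ge\delta/4$. Apply (11) and (12). ∎

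**Remark 3.2 (The dependence on $x$ is optimal up to a logarithm).** Let $G$ be the star with center $c$ and $\Delta$ leaves. Then $a=\sqrt\Delta$ and $x=\Theta(\sqrt\Delta)$. Take $\lambda=(1-\delta)/(\sqrt\Delta-1)$. Let $f$ be the indicator of the configuration $\{c\}$, which has probability $m=\lambda/(\lambda+(1+\lambda)^\Delta)$. Then $\operatorname{Ent}_\mu(f)=m\log(1/m)$ and $\sum_v\mu[\operatorname{Ent}_v(f)]=m\log(1/p)$. As $\Delta\to\infty$,
$$
C_{\rm AT}(\mu)\ge\frac{\log(1/m)}{\log(1/p)}=\Omega_\delta\Big(\frac{x}{\log x}\Big).
$$

**Remaining question.** Stars show that the eigenvalue condition alone cannot give an ATE constant depending only on $\delta$. We do not know whether such a constant holds for random regular graphs in the range of Corollary 1.2.
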